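# ASYMPTOTICALLY MINIMAX CHECKPOINT REUSE FOR FACTORIAL PROXY SWARMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A proxy swarm is trained in order to fit a regression, so checkpoint reuse should be judged by the accuracy of that regression per training token. We determine the best possible accuracy, including its leading constant, for swarms over $d$ two-level data choices. The loss may contain arbitrary interactions and training noise. We assume that its mean does not depend on the data order, that its variance is at most $\sigma^2$, and that only final losses are observed. With a budget of $B$ full runs and $B/d\to\infty$, independent training estimates the $d$ main effects with minimax squared error $(1+o(1))\sigma^2d/B$. With checkpoint reuse and at most $SB$ evaluations, we prove that the minimax error is

$$(2+o(1))\,\frac{\sigma^2 d}{B\log_2\min\{S,d\}}\qquad\text{as }\min\{S,d\}\to\infty .$$

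The bound is attained by a nonadaptive swarm that doubles its branches whenever the remaining budget halves. No adaptive swarm does better. The gain becomes $d^a$, up to logarithmic factors, when the last fraction $r$ of training accounts for variance at most $\sigma^2r^a$, for fixed $a\in(0,1]$. For deterministic learners and polynomial budgets, we place the worst-case gain between the orders $\log d$ and $\log^3d$.

## 1 INTRODUCTION

The effect of a data source on a language model is commonly measured by retraining. RegMix trains proxy models on random mixtures and regresses their losses on the mixture weights (Liu et al., 2025). Datamodels and Data Banzhaf apply the same principle to individual examples, where the number of regressors is far larger (Ilyas et al., 2022; Wang & Jia, 2023). In each case, training the swarm dominates the cost.

Recent work lowers this cost by sharing checkpoints. Anonymous (2027) introduces Mixture Training Reuse (MTR), which realizes a given list of targets by a tree of training runs. For the arbitrary-order version, MTR-a, that paper proves NP-hardness and a $1/2$-approximation of the saved tokens. Its version MTR-r also limits how far each run strays from its target.

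Saved tokens, however, do not measure what a swarm reveals. Runs with a long common prefix have similar mixtures and share much of their noise. Conversely, the targets are usually ours to choose, and need not be drawn before the tree is planned. This leads to our question: if targets, tree and estimator are designed together, how much training does reuse save *at equal regression accuracy*?

We answer it for two-level factorial swarms and learners whose expected loss is independent of the data order. Let $S$ be the number of evaluations allowed per full run of training, so that a swarm using all of them saves a fraction $1-1/S$ of the tokens. For large budgets, and in the worst case over learners of bounded variance, one unit of training is then worth asymptotically

$$\tfrac12\log_2\min\{S,d\}$$

independent runs. Reuse therefore gives an unbounded gain without any smoothness, sparsity or linearity of the loss. Planning a tree for subexponentially many independent random targets gains at most a factor of $2+o(1)$. On the other hand, an $S$-fold token saving can guarantee only a logarithmic saving at equal accuracy.

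Section 2 discusses earlier work and Section 3 defines the problem. Section 4 treats independent targets. Section 5 presents the optimal swarm and the matching lower bound, and Section 6 considers other learners and Dirichlet mixtures. Appendix A contains the proofs.

## 2 Related Work

Regression-based mixture search is developed in RegMix (Liu et al., 2025), Olmix (Chen et al., 2026) and LinMix (Baniecki et al., 2026). Our independent baseline is essentially the maximum-sample-reuse estimator of Wang & Jia (2023), and its optimality goes back to the weighing bound of Hotelling (1944). Apart from MTR, partial training is reused in Gradient Shapley (Ghorbani & Zou, 2019) and in warm-started mixture search (Faw et al., 2020). The closest construction is TreeCV (Joulani et al., 2015), which uses recursive halving to obtain all leave-one-out models at logarithmic cost. We borrow that shape, but randomize its blocks and extract an estimate at every level. The result is a deeply nested split-plot experiment (Yates, 1935), and its allocation of cost across levels is in the spirit of multilevel Monte Carlo (Giles, 2008). Our lower bound uses Brownian noise on a tree and its recursion for $\mathbf 1^\top K^{-1}\mathbf 1$, both standard in phylogenetic regression (Felsenstein, 1985; Ané, 2008). To our knowledge, the logarithmic gain and the inequality that proves it optimal over all trees are new.

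## 3 Problem formulation

**Targets.** There are $2d$ domains, arranged in pairs $(i,+)$ and $(i,-)$. A pair may consist of a source and its replacement, or of two ways to filter a shard. For $x\in\{\pm1\}^d$, the target $p(x)$ gives weight $1/d$ to each domain $(i,x_i)$. We call this share *block* $i$.

**Swarms.** As in MTR, a checkpoint records the amount consumed from each domain, and a full run has length one. A swarm grows a tree from the zero checkpoint. Each new run starts at any point of the current tree, follows a monotone piecewise-linear path to some $p(x)$, and pays the $\ell_1$ length of that path. It then observes the final loss $Y$ and nothing else. Choices may be random and may depend on earlier losses.

The Forward-TV score of a root-to-leaf path is the sum, over its segments, of the segment's length times the total variation distance between its mixture and the target. MTR-r caps this score at $\tau_f$ (Anonymous, 2027).

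**Learners.** Training is a Markov process from a fixed initial state, and every continuation of a stored state uses fresh randomness. We assume that the learner is *order-free in mean*: every fixed path to $p(x)$ has the same expected loss $f(x)$. Let $v(x)$ be the supremum of the variance of $Y$ over those paths. The class $\mathcal L(\sigma)$ consists of all such learners with

$$\operatorname{Var}_x f(x)+\mathbb E_x v(x)\le\sigma^2,$$

where $x$ is uniform. Deterministic learners, with $v=0$, are the idealization behind MTR-a.

The slopes of the best linear surrogate for $f$ are the main effects $\beta_i=\mathbb E_x[x_if(x)]$. Equivalently, $2\beta_i$ is the Banzhaf value of $i$.

**Problem 1** (Swarm design)**.** *Choose a swarm of cost at most $B$ with at most $SB$ runs, and an estimator $\hat\beta$, to minimize $\sup_{\mathcal L(\sigma)}\mathbb E\|\hat\beta-\beta\|_2^2$.*

We write $\mathcal R(d,B,S)$ for the infimum, where $S=\infty$ permits any finite number of runs. We write $\mathcal R_{\rm ind}(d,B)$ for the infimum when every run starts at the root. The *gain* is the ratio $\mathcal R_{\rm ind}/\mathcal R$.

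## 4 INDEPENDENT TARGETS GAIN AT MOST A CONSTANT

We first examine the existing pipeline, in which targets are sampled independently and a tree is planned afterwards. Two such targets agree on about half of their blocks, so every run keeps a long private tail.

**Proposition 1** (Baselines)**.** *If $B/d\to\infty$, then $\mathcal R_{\rm ind}(d,B)=(1+o(1))\sigma^2d/B$. If $m/d\to\infty$, every swarm with at most $m$ runs has worst-case error at least $(1-o(1))\sigma^2d/m$. If $m\ge2$ targets are independent and uniform and $\log m=o(d)$, then with probability $1-o(1)$ every reuse tree for them costs at least $(1/2-o(1))m$.*

In this regime, even an exact solver for MTR-a gains at most $2+o(1)$. A larger gain requires dependent targets.

## 5 THE HALVING SWARM

### 5.1 A LOGARITHMIC GAIN IN ACCURACY PER TOKEN

Algorithm 1 sets aside $n$ random blocks and trains the others once. It then repeatedly trains half of the remaining blocks in two branches with opposite signs. Every level has the same cost and provides its own unbiased estimate of $\beta$.

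**Algorithm 1:** One halving tree.

**Input:** A power of two $n\le d$, a depth $L\ge1$ with $2^L\le n$, and weights $w_0,\dots,w_{L-1}$ summing to one.

1. Choose a uniformly random set of $n$ blocks. Train all other blocks with uniform signs. The resulting checkpoint is the node at level $0$.
2. At each node $v$ of level $\ell<L$, choose a uniformly random half $A_v$ of the untrained blocks. Draw $\xi_v\in\mathbb R^d$ with uniform signs on $A_v$ and zeros elsewhere. Create children $v+$ and $v-$ by training $A_v$ with signs $\xi_v$ and $-\xi_v$.
3. At each node of level $L$, train the remaining blocks with uniform signs and observe the loss.
4. Let $\bar Y_v$ be the mean loss below $v$, and let $D_v=(\bar Y_{v+}-\bar Y_{v-})/2$.

**Output:** $\displaystyle\hat\beta=\frac{2d}{n}\sum_{\ell<L}w_\ell\sum_{v\text{ at level }\ell}D_v\xi_v$.

All random choices are fresh, and the blocks on an edge are evenly interleaved. By symmetry, $e_\ell=\mathbb ED_v^2$ depends only on the level $\ell$ of $v$.

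**Lemma 1** (One tree)**.** *Algorithm 1 costs $1+Ln/d$, and each run has Forward-TV score at most $2n/d$. For every learner in $\mathcal L(\sigma)$, the output is unbiased, and*

$$\mathbb E\|\hat\beta\|^2\le\frac{2d^2}{n}\Big(1+\frac{L2^L}{n}\Big)\sum_\ell w_\ell^2e_\ell,\qquad \sum_\ell e_\ell\le\sigma^2 .$$

The second inequality explains the gain. The differences $D_v$ are the Haar coefficients of the leaf losses, so the $L$ levels must share a total variance of $\sigma^2$. Each level tests as many signs per token as independent training, up to a factor of two, but on average it faces only a fraction $1/L$ of the variance.

For a large parameter $M\le d$, we choose

$$n=\text{the largest power of two}\le \frac{d}{\sqrt{\log_2M}},\qquad L=\Big\lfloor\log_2\frac{M}{(\log_2M)^2}\Big\rfloor,\qquad w_\ell=\frac1L. \tag{1}$$

**Theorem 1** (Upper bound)**.** *Suppose $M=\min\{S,d\}\to\infty$ and $B\ge d$. Average $\lfloor B/(1+Ln/d)\rfloor$ independent halving trees with parameters (1). This swarm is feasible for Problem 1, its Forward-TV scores are at most $2/\sqrt{\log_2M}$, and uniformly over $\mathcal L(\sigma)$,*

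$$\mathbb E\|\hat\beta-\beta\|^2\le(2+o(1))\frac{\sigma^2d}{B\log_2M}.$$

The swarm is drawn in advance and uses no knowledge of the learner. Order-freeness is needed only on the paths it trains, whose Forward-TV scores tend to zero.

### 5.2 TIGHTNESS OF THE CONSTANT

A competing swarm could branch unevenly, use high degrees, split blocks across edges, or adapt to observed losses. One family of learners defeats all of these options. Its mean is linear, and it accumulates the same amount of noise during every halving of the remaining budget.

**Lemma 2** (Information per token)**.** *Let $T$ be a reuse tree in which the last $r_0\in(0,1)$ of every run is a private tail. Give each segment on which the remaining budget falls from $r$ to $r'\ge r_0$ an independent noise of variance $\ln(r/r')$. Give each tail an independent noise of variance $4$. Let $K$ be the covariance matrix of the total noises of the runs, and let the rows of $X$ be their sign vectors. Then*

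$$\operatorname{tr}(X^\top K^{-1}X)\le\frac{d\cdot\operatorname{cost}(T)}{2\ln2}.$$

The proof propagates a potential from the leaves to the root. Its edge inequality is tight for repeated binary branching at halvings of the remaining budget. Combining the lemma with Theorem 1 gives our main result.

**Theorem 2** (Minimax value of reuse)**.** *If $\min\{S,d\}\to\infty$ and $B/d\to\infty$, then*

$$\mathcal R(d,B,S)=(2+o(1))\frac{\sigma^2d}{B\log_2\min\{S,d\}}.$$

*The same formula holds if swarms must be nonadaptive, must obey any fixed Forward-TV cap $\tau_f>0$, or both.*

## 6 OTHER LEARNERS AND MIXTURE FAMILIES

**Stable learners.** The hardest learners remain noisy until the very end of training. If the loss settles earlier, the gain is polynomial. Consider any run with uniform signs, timed independently of those signs, that starts a uniformly random set of $rd$ blocks only after finishing the others. Call a learner in $\mathcal L(\sigma)$ *$a$-stable* if, in every such run, the expected conditional variance of $Y$ given the history up to that moment is at most $\sigma^2r^a$.

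**Theorem 3.** *Fix $a\in(0,1]$. For large $d$, $B\ge d$ and $S=\infty$, the minimax error over $a$-stable learners is $\Omega_a(\sigma^2d^{1-a}/B)$ and $O(\sigma^2d^{1-a}\log^3d/B)$.*

**Deterministic learners.** The lower bound in Theorem 2 uses training noise. Interactions among blocks are almost as harmful on their own.

**Theorem 4.** *Fix $A\ge1$. For large $d$, $d\le B\le d^A$ and $S=\infty$, the minimax error over deterministic learners in $\mathcal L(\sigma)$ is $\Omega_A\big(\sigma^2d/(B\log^3d)\big)$ and $O\big(\sigma^2d/(B\log d)\big)$.*

**Dirichlet mixtures.** The construction also applies to continuous weights. If $p$ has a symmetric Dirichlet law, the centered least-squares slopes are a known multiple of $c=\operatorname{Cov}(p,f(p))$. With fixed concentration per domain and losses bounded by $\sigma$, the sample covariance of $B$ independent runs has worst-case squared error of order $\sigma^2/(dB)$.

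**Theorem 5.** *Fix $\alpha>0$ and let $p\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ on $2d$ domains. Suppose the learner is order-free in mean on the simplex and $|Y|\le\sigma$. For large $d$ and $B\ge d$, there is a nonadaptive swarm of expected cost at most $B$, each of whose targets has this law, with an unbiased estimator satisfying $\mathbb E\|\hat c-c\|^2=O_\alpha\big(\sigma^2/(dB\log d)\big)$.*

## 7 Conclusion

For factorial swarms and bounded-variance learners that are order-free in mean, checkpoint reuse has asymptotic minimax gain $\frac12\log_2\min\{S,d\}$, and recursive halving attains it. The result concerns many sources, as in shard-level or example-level attribution, and does not promise an improvement with ten domains. The exact order of the gain for deterministic learners remains open, as does the optimal error for Dirichlet mixtures.

## A PROOFS

### A.1 The upper bound

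*Proof of Lemma 1.* The trunk costs $1-n/d$. Level $\ell$ creates $2^{\ell+1}$ edges with $n2^{-\ell-1}$ blocks each, and so costs $n/d$. The final tails together cost $n/d$. The total is $1+Ln/d$. The trunk's mixture is at total variation distance $n/d$ from every target, and the rest of a run has length $n/d$. This proves the Forward-TV bound.

*Unbiasedness.* For a node $v$ of level $\ell$, the number $D_v\xi_{v,i}$ is the average of $\mathbf 1\{i\in A_v\}\,x_iY$ over the leaves below $v$. For a fixed leaf, $x$ is uniform and independent of the sets of blocks chosen along its path. Given those sets and $x$, its expected loss is $f(x)$. Hence

$$\mathbb E[D_v\xi_{v,i}]=\Pr(i\in A_v)\,\beta_i=\frac{n}{2^{\ell+1}d}\,\beta_i .$$

Summing over the $2^\ell$ nodes of each level gives $\mathbb E\hat\beta=\beta$.

*Shared variance.* Put $\bar f=\mathbb E_xf(x)$. At each node,

$$\tfrac12(\bar Y_{v+}-\bar f)^2+\tfrac12(\bar Y_{v-}-\bar f)^2=(\bar Y_v-\bar f)^2+D_v^2 .$$

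Average over each level, telescope, and take expectations. This gives $\sum_\ell e_\ell\le\mathbb E(Y-\bar f)^2\le\sigma^2$.

*Second moment.* Write $V=\sum_\ell w_\ell^2e_\ell$. Let $Z_v$ be the sum of $w_{\ell(u)}D_u\xi_u$ over the branching nodes $u$ in the subtree of $v$, including $v$, where $\ell(u)$ is the level of $u$. Let $Z$ be this sum for the level-$0$ node, so that $\hat\beta=(2d/n)Z$. Let $\mathcal F_v$ be the history along the path to $v$, and put $G_v=\mathbb E[Z_v\mid\mathcal F_v]$.

The vector $\xi_v$ is supported on $A_v$, where $Z_{v+}$ and $Z_{v-}$ vanish. Given the histories of both children, their subtrees are independent, with means $G_{v+}$ and $G_{v-}$. For $v$ of level $j$, therefore,

$$\mathbb E\|Z_v\|^2=w_j^2|A_v|e_j+\mathbb E\|Z_{v+}\|^2+\mathbb E\|Z_{v-}\|^2+2\,\mathbb E\langle G_{v+},G_{v-}\rangle .$$

Bounding the last term by the two squared norms and unrolling gives

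$$\mathbb E\|Z\|^2\le\frac n2V+\sum_{v:\,1\le\ell(v)<L}\mathbb E\|G_v\|^2. \tag{2}$$

Fix $v$ of level $j$ and a branching node $u$ of level $\ell\ge j$ in its subtree. Put $b_u=\mathbb E[D_u\xi_u\mid\mathcal F_u,A_u]$. The signs of $\xi_u$ are conditionally orthonormal, so Bessel's inequality gives $\mathbb E\|b_u\|^2\le e_\ell$. Coordinate $i$ of $b_u$ vanishes unless $i\in A_u$, an event of probability at most $2^{j-\ell-1}$ given $\mathcal F_v$. Cauchy–Schwarz in each coordinate then yields

$$\mathbb E\big\|\mathbb E[b_u\mid\mathcal F_v]\big\|^2\le2^{j-\ell-1}e_\ell .$$

There are $2^{\ell-j}$ such nodes $u$ at level $\ell$. By the triangle inequality and Cauchy–Schwarz,

$$\big(\mathbb E\|G_v\|^2\big)^{1/2}\le\sum_{\ell=j}^{L-1}|w_\ell|\big(2^{\ell-j-1}e_\ell\big)^{1/2}\le\big(2^{L-j-1}V\big)^{1/2}.$$

Level $j$ has $2^j$ nodes, so the sum in (2) is at most $L2^{L-1}V$. Multiplying (2) by $4d^2/n^2$ completes the proof. □

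*Proof of Theorem 1.* Under (1), we have $L=(1-o(1))\log_2M$, $L2^L=o(n)$ and $Ln/d=\Theta(\sqrt{\log M})$. The number of trees is thus $(1-o(1))Bd/(Ln)$. There are at most $B$ trees, each with $2^L\le S$ runs. By Lemma 1, each is unbiased with second moment at most $(2+o(1))\sigma^2d^2/(nL^2)$. Dividing by the number of trees gives the error bound. The Forward-TV bound follows from Lemma 1 and (1). □

### A.2 The information inequality

Set

$$\lambda=\frac1{2\ln2}=0.7213\ldots,\qquad \kappa=\lambda^2-\frac\lambda2=0.1596\ldots,\qquad \mu=2\lambda-1=0.4426\ldots$$

**Lemma 3.** *Let $0<q<1$, $g>0$ and $1/g'=1/g+\ln(1/q)$. Then*

$$\big(\tfrac32-q\big)g'-\tfrac q2\,g\le\lambda(1-q)+\kappa(2q-1). \tag{3}$$

*Proof.* Put $s=\ln(1/q)$ and write $q=3y^2/(1+2y^2)$ with $0<y<1$. Then $q/2=y^2(\frac32-q)$. Cauchy–Schwarz gives

$$1\le\big(y^2g+(1-y)^2/s\big)(1/g+s),$$

so $g'\le y^2g+(1-y)^2/s$. The left side of (3) is therefore at most

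$$\frac{(\frac32-q)(1-y)^2}{s}=\frac32\cdot\frac{1-y}{1+y}\cdot\frac{1-q}{s}. \tag{4}$$

If $y<1/20$, then $q<3/400$ and $s>4$. In that case (4) is below $3/8$, while the right side of (3) exceeds $1/2$.

Otherwise, put $t=2q-1=(4y^2-1)/(1+2y^2)$. The function $(1-q)/s=\int_0^1q^z\,dz$ is concave in $q$. It lies below its tangent at $q=1/2$, which is $\lambda(1+\mu t)$. The right side of (3) equals $\frac\lambda2(1-(1-\mu)t)$. It thus suffices to observe that

$$(1+y)\big(1-(1-\mu)t\big)-3(1-y)(1+\mu t)=\frac{(2y-1)^2\big((1+4\mu)y-(1-2\mu)\big)}{1+2y^2}$$

is nonnegative for $y\ge1/20$. □

*Proof of Lemma 2.* Consider a point of $T$ and a subtree $U$ formed by one or more complete branches leaving it. Let $\theta_i\in[0,1]$ be the untrained fraction of block $i$ at that point. Then $h=\sum_i\theta_i$ is $d$ times the remaining budget.

Let $K_U$ be the covariance of the noise accumulated inside $U$. Let $X_i$ be the vector of $i$th signs of its leaves. Define

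$$g=\mathbf 1^\top K_U^{-1}\mathbf 1,\qquad Q=\sum_i\theta_i\,X_i^\top K_U^{-1}X_i,\qquad C=d\cdot\operatorname{cost}(U).$$

For $k\in\{1,2\}$, say that $U$ satisfies $(P_k)$ if

$$Q\le\lambda C-h\,(g/2+k\kappa).$$

We argue from the leaves upward.

*Tails.* A private tail has $g=1/4$, $Q=h/4$ and $C=h$. It satisfies $(P_2)$ because $3/8+2\kappa<\lambda$.

*Branch points.* Distinct branches from one point have independent noises, so $g$, $Q$ and $C$ add. A union of at least two branches satisfying $(P_1)$ therefore satisfies $(P_2)$.

*Edges.* Suppose $U$ satisfies $(P_2)$, and extend it upward along an unbranched path. Use primes for the extended subtree, and write $h=qh'$. The path adds noise common to all leaves, so

$$K_{U'}=K_U+\ln(1/q)\,\mathbf 1\mathbf 1^\top .$$

Hence $K_{U'}^{-1}\preceq K_U^{-1}$, and the Sherman–Morrison formula gives $1/g'=1/g+\ln(1/q)$.

If $\theta_i'>\theta_i$, part of block $i$ is trained on the path. This fixes its sign at every leaf below, so $X_i=\pm\mathbf 1$ and $X_i^\top K_{U'}^{-1}X_i=g'$. Splitting $\theta_i'$ as $\theta_i+(\theta_i'-\theta_i)$, we obtain

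$$Q'\le Q+(1-q)h'g',\qquad C'=C+(1-q)h'.$$

Using $(P_2)$ for $U$ and then Lemma 3,

$$Q'-\lambda C'+h'(g'/2+\kappa)\le h'\Big[\big(\tfrac32-q\big)g'-\tfrac q2g-\lambda(1-q)-\kappa(2q-1)\Big]\le0 .$$

Thus $U'$ satisfies $(P_1)$.

Above the tails, every maximal unbranched path ends at a branch point or at the start of a tail. By induction, every branch at the root satisfies $(P_1)$. At the root all $\theta_i$ equal one, so summing over its branches gives $\operatorname{tr}(X^\top K^{-1}X)\le\lambda d\cdot\operatorname{cost}(T)$. □

### A.3 Lower bounds

The following standard Bayesian argument converts an information bound into an error bound, even for adaptive swarms.

**Lemma 4.** *Fix $J,\eta>0$, put $\rho=d^2/J$, and draw $\beta\sim N(0,\frac{\rho}{\eta d}I)$. Suppose each run observes $\langle\beta,x\rangle$ plus centered, jointly Gaussian noise independent of $\beta$. Suppose that on every transcript the noise covariance $K$ is invertible, is determined by the design, and satisfies $\operatorname{tr}(X^\top K^{-1}X)\le J$. Then, for every estimator and every event $E$ of probability at least $1-\delta$,*

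$$\mathbb E\big[\|\hat\beta-\beta\|^2\mathbf 1_E\big]\ge\rho\Big(\frac1{1+\eta}-\frac{\sqrt{3\delta}}{\eta}\Big).$$

*Proof.* Design choices depend on $\beta$ only through earlier observations. The likelihood of a transcript is therefore proportional to the Gaussian likelihood of its realized design. The posterior is Gaussian, with some mean $b$ and covariance

$$\Sigma=\big(\tfrac{\eta d}{\rho}I+X^\top K^{-1}X\big)^{-1}.$$

By the arithmetic–harmonic mean inequality, $\operatorname{tr}\Sigma\ge d^2/\operatorname{tr}\Sigma^{-1}\ge\rho/(1+\eta)$. Also $\operatorname{tr}\Sigma\le\rho/\eta$. Thus $W=\|b-\beta\|^2$ satisfies $\mathbb EW\ge\rho/(1+\eta)$ and $\mathbb EW^2\le3\rho^2/\eta^2$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson, 1955). Hence $\Pr(\|\hat\beta-\beta\|^2>z)\ge\Pr(W>z)$ for all $z$, and

$$\mathbb E\big[\|\hat\beta-\beta\|^2\mathbf 1_E\big]\ge\mathbb EW-\int_0^\infty\min\{\Pr(W>z),\delta\}\,dz .$$

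The integral is the contribution to $\mathbb EW$ of the top $\delta$-quantile of $W$. By Cauchy–Schwarz it is at most $\sqrt{\delta\,\mathbb EW^2}$. □

*Proof of Theorem 2.* Theorem 1 gives the upper bound, also under the additional restrictions. For the lower bound, put $M=\min\{S,d\}$ and fix $\eta\in(0,1)$. Set $r_0=1/(2d)$ if $S\ge d$, and $r_0=1/(S\ln S)$ otherwise. Put

$$\nu=\frac{(1-\eta)\sigma^2}{\ln(1/r_0)+4}.$$

The learner returns $\langle\beta,x\rangle$ plus accumulated noise. While the remaining budget falls from $r$ to $r'\ge r_0$, it adds an independent $N(0,\nu\ln(r/r'))$ increment. It adds one further $N(0,4\nu)$ increment, timed as follows.

- If $S\ge d$, the increment is added on reaching remaining budget $r_0$. Every block has been started by then, so all runs through that point have the same signs and the same loss. We keep only the first of them, which loses no information. The retained tree has private tails and costs at most $B$.
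- If $S<d$, the increment is added independently at each evaluation. Giving each run its own copy of its last $r_0$ leaves the covariance unchanged. It increases the cost by at most $SBr_0=B/\ln S$.

In both cases $\ln(1/r_0)=(1+o(1))\ln M$. By Lemma 2, the trace in Lemma 4 is bounded on every transcript by

$$J=(1+o(1))\frac{dB}{2\nu\ln2}=(1+o(1))\frac{dB\log_2M}{2(1-\eta)\sigma^2}.$$

The learner is order-free in mean and has main effects $\beta$. It belongs to $\mathcal L(\sigma)$ on the event $E=\{\|\beta\|^2\le\eta\sigma^2\}$. Since $\rho=d^2/J=o(\sigma^2)$, Markov's inequality gives $\Pr(E)=1-o(1)$. Lemma 4 now implies

$$\mathcal R(d,B,S)\ge\Big(\frac{1-\eta}{1+\eta}-o(1)\Big)\frac{2\sigma^2d}{B\log_2M}.$$

Letting $\eta\to0$ finishes the proof. □

*Proof of Proposition 1.* Average $\lceil\sqrt B\rceil$ independent uniform runs to obtain an estimate $y_0$ of $\bar f$. Then average $(Y-y_0)x$ over $(1-o(1))B$ further uniform runs. Given $y_0$, these terms are independent and unbiased. Their expected squared norm is at most $d\sigma^2(1+B^{-1/2})$. This proves the upper bound on $\mathcal R_{\rm ind}$.

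For the lower bounds, use the linear learner with independent $N(0,(1-\eta)\sigma^2)$ noise at each evaluation. With at most $m$ runs, the trace is at most $md/((1-\eta)\sigma^2)$. Apply Lemma 4 as in the preceding proof. Taking $m=\lfloor B\rfloor$ covers $\mathcal R_{\rm ind}$.

Finally, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, every two of the $m$ random targets differ in at least $(1/2-o(1))d$ blocks. Every leaf then has a private edge of length at least $1/2-o(1)$. □

### A.4 Results of Section 6

*Proof of Theorem 3.* For the upper bound, use (1) with $M=d$, but put all weight on level $L-1$. For every number $y$, the value $D_v^2$ is at most the mean of $(Y-y)^2$ below $v$. Taking $y$ to be the conditional mean given $\mathcal F_v$ shows that

$$e_{L-1}\le\sigma^2r^a,\qquad r=n2^{1-L}/d=O(\log^{3/2}d/d).$$

By Lemma 1, the average over trees has error $O(dLe_{L-1}/B)$, which suffices.

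For the lower bound, choose $C_a$ with $\ln(2z)+4\le C_az^a$ for all $z\ge1$. Use the learner from the case $S\ge d$ above, now with $\nu=\sigma^2/(2C_ad^a)$. When a random fraction $r\ge1/d$ of the blocks remains, the expected conditional variance is

$$\nu\big(\ln(2dr)+4\big)+r\|\beta\|^2 .$$

On $E=\{\|\beta\|^2\le\sigma^2/2\}$ this is at most $\sigma^2r^a$, so the learner lies in $\mathcal L(\sigma)$ and is $a$-stable. Lemma 2 gives $J=\lambda dB/\nu$, and hence $\rho=\Theta_a(\sigma^2d^{1-a}/B)=o(\sigma^2)$. Apply Lemma 4 with $\eta=1$ and $\delta=o(1)$. □

*Proof of Theorem 4.* The upper bound is a case of Theorem 1. For the lower bound, we draw the deterministic loss from a Gaussian field.

*The field.* Put $t_0=\lceil(A+1)\log_2d\rceil$ and $t_k=\min\{2^kt_0,d\}$. Let $H\le\log_2d$ be the first index with $t_H=d$. For a permutation $\pi$ of the blocks, a *level-$k$ cell* is a maximal set of sign vectors agreeing on the first $t_k$ blocks of $\pi$.

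Let $P_\pi(x,x')$ count the levels $0,\dots,H$ at which $x$ and $x'$ share a cell. Put $P=\mathbb E_\pi P_\pi$ for uniform $\pi$. Each level contributes a positive semidefinite matrix, and level $H$ contributes the identity. Let $F$ be the centered Gaussian field with covariance $\nu P$, where $\nu=\sigma^2/(100(H+1))$. Set $f(x)=\langle\beta,x\rangle+F(x)$.

*The queried targets.* Each run after the first starts on the path to an earlier target. It differs from that target in at most $d$ times its cost many signs. The distinct targets therefore have a spanning tree of total Hamming length at most $dB$, and there are at most $\bar m=2dB$ of them. Repeated targets reveal nothing new. Let $X$ list the distinct targets, and restrict $P$ and $P_\pi$ to them.

*The information.* Fix $X$. Let $N_k$ be the number of level-$k$ cells that it meets. Let $\Delta_k$ be the largest Hamming distance between two of its targets in one such cell.

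Write $P_\pi=\Gamma\Gamma^\top$, where $\Gamma$ is the incidence matrix of targets and occupied cells. Then $\operatorname{tr}(X^\top P_\pi^{-1}X)$ is the least value of $\|\Theta\|_F^2$ subject to $\Gamma\Theta=X$. Pick a target in each occupied cell. Let that cell's row of $\Theta$ be this target minus the target of its parent cell, subtracting zero at level $0$. The rows telescope, so $\Gamma\Theta=X$. By convexity of matrix inversion,

$$\operatorname{tr}(X^\top P^{-1}X)\le\mathbb E_\pi\Big[dN_0+4\sum_{k<H}N_{k+1}\Delta_k\Big]. \tag{5}$$

Two targets at distance $h$ are separated at level $k$ with probability at most $t_kh/d$. Applying this to the spanning tree gives $\mathbb EN_k\le1+t_kB\le2t_kB$.

They share a cell with probability at most $e^{-t_kh/d}$. By a union bound, $\Delta_k\le3d\ln\bar m/t_k$ except with probability $1/\bar m$. Since $N_{k+1}\Delta_k\le\bar md$ always,

$$\mathbb E[N_{k+1}\Delta_k]\le12\,dB\ln\bar m+d .$$

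Thus (5) is $O_A(dB\log^2d)$. Dividing by $\nu$, we may apply Lemma 4 with $\eta=1$ and $J=C_AdB\log^3d/\sigma^2$ for a constant $C_A$.

*The error.* For large $d$, we have $\mathbb E\operatorname{Var}_xf\le\rho+\sigma^2/100\le\sigma^2/50$. The event $E=\{\operatorname{Var}_xf\le\sigma^2\}$ thus has probability at least $49/50$. Lemma 4 gives $\mathbb E[\|\hat\beta-\beta\|^2\mathbf 1_E]\ge\rho/4$.

The main effects of $f$ are $\beta+\zeta$, where $\zeta$ denotes those of $F$. A function of $t$ signs with independent standard normal values has $t$ main effects of variance $2^{-t}$ each. Since $\mathbb E\|\zeta\|^2$ is linear in the covariance of $F$,

$$\mathbb E\|\zeta\|^2=\nu\sum_kt_k2^{-t_k}\le\sigma^2d^{-A}=o(\rho).$$

Finally, $\|\hat\beta-\beta-\zeta\|^2\ge\frac12\|\hat\beta-\beta\|^2-\|\zeta\|^2$. The worst-case error is therefore at least $(1/8-o(1))\rho$, where $\rho=\sigma^2d/(C_AB\log^3d)$. □

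*Proof of Theorem 5.* For each tree, draw a fresh $p$ and an independent uniform matching of the domains into pairs $(a_i,b_i)$. Put $\delta_i=|p_{a_i}-p_{b_i}|$. Include $\min\{p_{a_i},p_{b_i}\}$ of both domains in the trunk. Let block $i$ be a further amount $\delta_i$, given to $a_i$ if $x_i=1$ and to $b_i$ otherwise.

Run Algorithm 1 with parameters (1) for $M=\sqrt d$. Its expected cost is $1+(Ln/d)\,\mathbb E\sum_i\delta_i\le1+Ln/d$. By exchangeability, each leaf mixture has the required law and is independent of the matching.

Let $u_i$ have entry $\delta_i/2$ at $a_i$, entry $-\delta_i/2$ at $b_i$, and zeros elsewhere. Conditionally on $p$ and the matching, $\hat\beta$ is unbiased for the main effects of the signs. Hence $\mathbb E\sum_i\hat\beta_iu_i=\mathbb E[Y\sum_ix_iu_i]$ at any fixed leaf.

Coordinate $a$ of $\sum_ix_iu_i$ is half the difference between the leaf's weights on $a$ and on its uniformly random partner. The coordinates of $c$ sum to zero, so coordinate $a$ of the expectation is

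$$\frac12\Big(c_a+\frac{c_a}{2d-1}\Big).$$

Thus $\hat c=(2-1/d)\sum_i\hat\beta_iu_i$ is unbiased, and $\|\hat c\|^2\le2\sum_i\omega_i\hat\beta_i^2$ with $\omega_i=\delta_i^2$.

Let $\bar\omega$ and $\omega^*$ be the mean and maximum of the $\omega_i$. Repeat the derivation of (2) conditionally, in the weighted norm $\sum_i\omega_iz_i^2$. The terms involving $G_v$ grow by at most a factor $\omega^*$. The factor $|A_v|$ multiplying $D_v^2$ becomes $\sum_{i\in A_v}\omega_i$, which has mean $|A_v|\bar\omega$ and standard deviation at most $\omega^*\sqrt{|A_v|}$. Using $D_v^2\le\sigma^2$ for the fluctuation gives

$$\mathbb E\sum_i\omega_iZ_i^2\le\frac{\sigma^2}{L^2}\Big(\frac n2\,\mathbb E\bar\omega+\big(2\sqrt{n2^L}+L2^L\big)\,\mathbb E\omega^*\Big).$$

The Beta marginals of $p$ give $\mathbb E\bar\omega=O_\alpha(d^{-2})$. Their exponential tails and a union bound give $\mathbb E\omega^*=O_\alpha(d^{-2}\log^2d)$. Since $2^L\le\sqrt d$, the bracket is $O_\alpha(n/d^2)$.

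One tree therefore has $\mathbb E\|\hat c\|^2=O_\alpha(\sigma^2/(nL^2))$. Averaging $\lfloor B/(1+Ln/d)\rfloor$ independent trees gives error $O_\alpha(\sigma^2/(dBL))$, and $L=\Theta(\log d)$. □
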